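\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm}
\usepackage[noend]{algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\alg}{\mathsf{SketchPTR}}
\newcommand{\Init}{\mathsf{Init}}
\newcommand{\Est}{\mathsf{Estimate}}
\newcommand{\Filter}{\mathsf{Filter}}
\newcommand{\Lap}{\mathsf{Lap}}
\newcommand{\nnz}{\mathrm{nnz}}
\newcommand{\sz}{\mathrm{sz}}
\newcommand{\score}{\mathrm{score}}

\title{Private Linear Regression in Input-Sparsity Time,\\ Without Bounds or Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

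\begin{document}
\maketitle

\begin{abstract}
A least squares problem can be solved in time nearly proportional to the size of the data, plus the cost of a few $d\times d$ matrix operations. Known differentially private algorithms are slower than this, or need bounds on the data, or lose accuracy when the features are ill-conditioned. We give an $(\eps,\delta)$-differentially private algorithm that has none of these limitations. Its only inputs are the data and the privacy parameters. On an $n\times d$ feature matrix $X$ it runs in time $\tilde O(\nnz(X)+n+d^\omega)$, where $\nnz$ counts nonzero entries and $\omega$ is the exponent of matrix multiplication. On subgaussian data with any covariance, it reaches prediction error $\alpha$ times the noise level from $\tilde O(d/\alpha^2+d/(\alpha\eps))$ samples. Up to logarithmic factors, this matches both the running time of non-private solvers and, for polynomially small $\delta$, the lower bound on private sample complexity.
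\end{abstract}

\section{Introduction}
\label{sec:intro}
Many private regression methods ask their user for norm bounds or clipping thresholds, which are hard to choose without inspecting the data. \citet{AJRV23} avoid this with their algorithm $\mathsf{TukeyEM}$. Their main theorem states that it is $(\eps,\delta)$-differentially private (DP) and runs in time $O(d^2n+dm\log m)$, where the hyperparameter $m$ is the number of models it aggregates. The evidence for the accuracy of this efficient algorithm is empirical. \citet{ISSP24} later gave $\mathsf{ISSP}$, whose error is provably independent of the condition number. It takes leverage and residual bounds as inputs, runs in time $\tilde O(nd^{\omega-1}+nd/\eps)$, and needs $n\gtrsim d\log^2(1/\delta)/\eps^2$.

Both algorithms pay for forming Gram matrices from all $n$ rows. Non-private solvers have not needed to do so for over a decade, since sketching solves least squares in time $\tilde O(\nnz(X)+n+d^\omega)$ \citep{CW13,NN13}. It is not clear that sketching can be used here. The privacy proofs for outlier filters need the leverage of every row to change very little between neighboring databases. A fast sketch only finds leverage up to a constant factor, and its error is far larger than the effect of one record.

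This paper shows that the speed of sketching is available to a private algorithm that uses no bounds and no tuning, at nearly optimal accuracy.

\subsection{Contributions}
Our algorithm, $\alg$, repeatedly reweights the rows using sketched leverage scores and then releases one Gaussian sample. Its analysis rests on two observations. First, the reweighting is a contraction, so after a few rounds it forgets a starting point that was cheap to compute but unstable. Second, the sketches used on neighboring databases can be coupled so that they make almost the same errors. The estimates are therefore very stable even though they are not very precise.

Throughout, $\eps\in(0,1]$ and $\delta\in(0,1/2]$, and $\omega>2$ is any constant such that $d\times d$ matrices can be multiplied in time $O(d^\omega)$. The notation $\tilde O$ hides polylogarithmic factors in $n,d,1/\eps,1/\delta$.

\begin{theorem}
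\label{thm:main}
$\alg$ takes only $(X,y,\eps,\delta)$ as input. It is $(\eps,\delta)$-DP, and on every input it runs in time
\[
O\Big(\big(\nnz(X)+n+d^\omega\big)\log^3\frac{nd}{\eps\delta}\Big).
\]
\end{theorem}

The accuracy guarantee needs no statistical model. For a set $S$ of rows, let $\beta_S$ be the ordinary least squares (OLS) solution on $S$, let $r_i=y_i-\langle x_i,\beta_S\rangle$, and let $\ell_i$ be the leverage score of row $i$ in the matrix $[X_S\;y_S]$. Write $\Lambda=\ln(\ln(3n)/\delta)$.

\begin{theorem}
\label{thm:accuracy}
There are absolute constants $c,C>0$ with the following property. Suppose that $S\subseteq[n]$ omits at most $\Lambda/\eps$ rows, that $[X_S\;y_S]$ has full column rank, and that $\max_{i\in S}\ell_i\le c\eps/(\Lambda\ln(2d))$. Then with probability at least $1-\delta$, $\alg$ returns $\hat\beta$ with
\[
\|X_S(\hat\beta-\beta_S)\|_2\le C\,\frac{\sqrt{d\Lambda}+\Lambda}{\eps}\,\max_{i\in S}\sqrt{\ell_i}\,|r_i| .
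\]
\end{theorem}

The algorithm is not told $S$, and the omitted rows may be arbitrary. For subgaussian data, Theorem~\ref{thm:accuracy} gives the sample complexity $\tilde O(d/\alpha^2+d/(\alpha\eps))$ (Corollary~\ref{cor:subg}). Compared with $\mathsf{TukeyEM}$, we thus reduce the running time, remove the hyperparameter, and prove accuracy. Compared with $\mathsf{ISSP}$, we reduce the running time, remove both input bounds, and remove the $d/\eps^2$ term from the sample complexity.

The result has limits. It is asymptotic: the constants are large, the speedup over $O(d^2n)$ begins once $d$ exceeds a polylogarithmic quantity, and we report no experiments. Also, like both earlier algorithms, $\alg$ uses propose-test-release (PTR) and may return $\bot$ on data that does not meet the conditions of Theorem~\ref{thm:accuracy}.

\subsection{Related Work}
Several algorithms have error independent of the condition number. That of \citet{LKO22} is nearly sample-optimal but takes exponential time. That of \citet{ABMT25} takes polynomial time and has a better dependence on $\log(1/\delta)$ than ours, but uses at least $d^2$ samples. Private gradient methods have cheap iterations, but their sample complexity grows polynomially with the condition number \citep{VTJ22,LJKOS23}.

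The closest work is $\mathsf{ISSP}$, together with the mean estimators that preceded it \citep{BGSUZ21,KDH23,BHS23}. We follow their plan: find row weights that are stable in $\ell_1$, apply PTR \citep{DL09}, and add Gaussian noise shaped by the weighted data. Filtering on leverage and residuals comes from \citet{ISSP24}, who also suggest choosing the two thresholds by further private computations. The form of our test statistic comes from \citet{BHS23}. The efficient algorithms in this line use exact leverage scores inside a greedy filter. Our contribution is a different filter, which remains stable when it sees only coarse estimates.

Sketching has also been used as a source of privacy. \citet{S19} releases randomized versions of the Gram matrix of $[X\;y]$. \citet{LSSLW26a} develop an iterative sketch that improves on the bounds of \citet{W18}, and \citet{LSSLW26b} speed up private sketching for OLS with fast transforms. This line of work studies data with known norm bounds, and its guarantees are not invariant under linear changes of the features. To our knowledge, no earlier algorithm has the running time of Theorem~\ref{thm:main} together with a sample complexity that is nearly linear in $d$ and independent of the condition number.

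We also use several standard ideas: preconditioning with a sketch \citep{RT08,CW13}, estimating leverage by random projection \citep{SS08} and from uniform subsamples \citep{CLMMPS15}, choosing an estimate that is close to a majority of independent estimates \citep{NY83}, and shrinking a clipping radius geometrically \citep{BDKU20}.

\section{Preliminaries}
\label{sec:prelims}
Like \citet{AJRV23}, we call two databases \emph{neighbors} if one is obtained from the other by adding a record. Operations on real numbers and draws from standard distributions have unit cost.

\begin{definition}[\citet{DMNS06}]
A mechanism $\mathcal M$ is \emph{$(\eps,\delta)$-DP} if $\Pr[\mathcal M(D)\in A]\le e^\eps\Pr[\mathcal M(D')\in A]+\delta$ for all neighbors $D,D'$ and all events $A$.
\end{definition}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_G=\sqrt{v^\top Gv}$. We need two privacy tools. The first is AboveThreshold, scaled to sensitivity 2.

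\begin{lemma}[{\citet[Theorem 3.23]{DR14}}]
\label{lem:at}
Given $Q=(Q_0,\dots,Q_J)$ and a threshold $T$, draw $\hat T=T+\Lap(4/\eps)$. Report the first $j$ with $Q_j+\Lap(8/\eps)\ge\hat T$, using fresh noise for each $j$, or report that there is none. If $\|Q-Q'\|_\infty\le2$, the probabilities of any report under $Q$ and $Q'$ are within a factor $e^\eps$.
\end{lemma}

The second is a standard comparison of Gaussians, of the kind used by \citet{BGSUZ21} and \citet{BHS23}. The appendix includes a proof.

\begin{lemma}
\label{lem:gauss}
There is an absolute constant $c_0>0$ such that the following holds for $\Sigma,\Sigma'\succ0$. If $\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F\le c_0\eps/\ln(1/\delta)$ and $\|m-m'\|_{\Sigma^{-1}}\le c_0\eps/\sqrt{\ln(1/\delta)}$, then $\Pr[\calN(m,\Sigma)\in A]\le e^\eps\Pr[\calN(m',\Sigma')\in A]+\delta$ for all $A$.
\end{lemma}

We also need a sparse subspace embedding and the matrix Chernoff bound.

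\begin{lemma}[\citet{C16}]
\label{lem:embed}
For $\gamma\in(0,1/2)$ there is a random matrix $\Pi$ with $O(p\log(p/\gamma))$ rows and $O(\log(p/\gamma))$ nonzeros per column, which can be sampled in time proportional to its number of nonzeros, with the following property. For any fixed $Y$ with $p$ columns, $\frac12Y^\top Y\preceq(\Pi Y)^\top\Pi Y\preceq\frac32Y^\top Y$ with probability at least $1-\gamma$.
\end{lemma}

\begin{lemma}[\citet{T12}]
\label{lem:chernoff}
Consider independent positive semidefinite $p\times p$ matrices of norm at most $r$ whose expectations sum to $I$. Their sum lies between $\frac12I$ and $\frac32I$ except with probability $2pe^{-1/(12r)}$.
\end{lemma}

Finally, we express regression through one Gram matrix. Let $p=d+1$, let $Z$ have rows $z_i=(x_i,y_i)\in\R^p$, and let $e_p$ be the last basis vector. For weights $w\in[0,1]^n$ put $G_w=\sum_iw_iz_iz_i^\top$, and for a set $S$ put $G_S=\sum_{i\in S}z_iz_i^\top$. For $G\succ0$ define
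\[
a_G(z)=\|z\|_{G^{-1}},\qquad \mu_G=\frac{G^{-1}e_p}{\sqrt{e_p^\top G^{-1}e_p}} .
\]
Then $\|\mu_G\|_G=1$, so $|\langle z,\mu_G\rangle|\le a_G(z)$. Suppose $G_S\succ0$ and let $R_S=\sum_{i\in S}r_i^2$. The normal equations say that $G_S\,(-\beta_S,1)=R_Se_p$. It follows that
\begin{equation}
\label{eq:ols}
\mu_{G_S}=\frac{(-\beta_S,1)}{\sqrt{R_S}},\qquad
\langle z_i,\mu_{G_S}\rangle=\frac{r_i}{\sqrt{R_S}},\qquad
\ell_i=a_{G_S}(z_i)^2=x_i^\top(X_S^\top X_S)^{-1}x_i+\frac{r_i^2}{R_S}.
\end{equation}

\section{Main Algorithm}
\label{sec:algorithm}
By \eqref{eq:ols}, it is enough to release an approximation of $\mu_{G_w}$ for suitable weights $w$. $\alg$ does this as follows.
\begin{enumerate}
\item Use random subsamples to find rough initial weights that exclude rows of very high leverage.
\item Recompute the weights from sketched leverage scores for a logarithmic number of rounds.
\item Continue to reweight, halving in each round the influence that a row may have on $\mu_{G_w}$. Record a score that counts the rows near or above the limit.
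\item Privately select the last round with a small score, and release $\mu_{G_w}$ from that round with Gaussian noise.
\end{enumerate}

Since $n$ is private, the parameters depend on an integer $N\ge\max\{n,2\}$, which is released first (Section~\ref{subsec:overall}). Set $\eps_0=\eps/3$, $\delta_0=\delta/6$, $\theta=1/400$, and
\begin{gather*}
J=\lceil\log_2N\rceil,\qquad \Lambda_0=\ln\frac{J+2}{\delta_0},\qquad K=\Big\lceil\frac{64\Lambda_0}{\eps_0}\Big\rceil,\qquad J_0=\lceil\log_2K\rceil,\qquad L=\frac{c_L}{K\ln(2p)},\\
\tau_j=2^{-\max\{j,0\}}L,\qquad \eta=\frac{\tau_J}{100p},\qquad \gamma=\frac{\delta_0}{6N(J_0+J+2)},\qquad t=\lceil c_t\ln(1/\gamma)\rceil .
\end{gather*}
Rounds are numbered $-J_0,\dots,J$. Here $K$ is the budget of outliers, $L$ is the limit on leverage, and $\tau_j$ is the limit on influence in round $j$.

The constant $c_t$ is large enough that $e^{-t/5}\le\gamma$ and that $\sqrt{\chi^2_t/t}\in[0.95,1.05]$ except with probability $\gamma$. The constant $c_L$ is small and is chosen last. Until the final bounds, constants hidden by $O(\cdot)$ do not depend on $c_L$. Since $KL\le c_L$, we may therefore assume that any quantity of order $O(KL)$ is below any fixed positive constant. The lemmas of this section are proved in Appendix~\ref{sec:omitted}.

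\subsection{Measuring Rows}
One number captures both the leverage of a row and its influence.

\begin{definition}
For $G\succ0$ and $0<\tau\le L$, the \emph{size} of $z\in\R^p$ is
\[
\sz_{G,\tau}(z)=a_G(z)\cdot\max\Big\{\frac{a_G(z)}{L},\frac{|\langle z,\mu_G\rangle|}{\tau}\Big\}.
\]
A matrix $G'\succ0$ is \emph{$(\rho,\tau)$-close} to $G$ if $\|G^{-1/2}G'G^{-1/2}-I\|_F\le\rho$ and $\|\mu_{G'}-\mu_G\|_G\le5\rho\tau/L$.
\end{definition}

Note that $\sz_{G,L}=a_G^2/L$ and $\sz_{G,\tau}\le\sz_{G,\tau/2}\le2\,\sz_{G,\tau}$. Changing the weights of a few small rows has little effect on $G$, on $\mu_G$, or on any size.

\begin{lemma}
\label{lem:perturb}
Let $G\succ0$ and $G'=G+\sum_kc_ku_ku_k^\top$, where the $c_k$ are real and $L\sum_k|c_k|\,\sz_{G,\tau}(u_k)\le\rho\le1/20$. Then $G'$ is $(\rho,\tau)$-close to $G$, and $\frac12\sz_{G,\tau}(z)\le\sz_{G',\tau}(z)\le2\,\sz_{G,\tau}(z)$ for every $z$.
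\end{lemma}

The algorithm aims to maintain the following invariant.

\begin{definition}
Weights $w\in[0,1]^n$ are \emph{$\tau$-regular} for $Z$ if $G_w\succ0$, at most $2K$ entries of $w$ differ from $1$, and $\sz_{G_w,\tau}(z_i)\le50$ whenever $w_i>0$.
\end{definition}

\subsection{Estimating Sizes}
We cannot afford to form $G_w$, but we can apply an accurate approximation of its inverse.

\begin{lemma}
\label{lem:solver}
There is a solver that, given $Z$ and $w$, runs in time $O((\nnz(Z)+n+p^\omega)\log(p/\gamma))$ and either reports failure or returns an implicit symmetric matrix $B$. Multiplying a vector by $B$ takes time $O((\nnz(Z)+n+p^2)\log(1/\eta))$. With probability at least $1-\gamma$ the solver is \emph{correct}: it reports failure exactly when $G_w$ is singular, and otherwise $(1-\eta)G_w^{-1}\preceq B\preceq G_w^{-1}$.
\end{lemma}

The subroutine $\Est(Z,w,\tau)$, for $\tau\in[\tau_J,L]$, calls the solver. It fails if the solver does or if $e_p^\top Be_p\le0$. Otherwise it sets
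\[
\tilde\mu=\frac{Be_p}{\sqrt{e_p^\top Be_p}},\qquad \Gamma=BG_wB .
\]
The matrix $\Gamma$ stays implicit. We sample from $\calN(0,\Gamma)$ by computing $B\sum_i\sqrt{w_i}\,\xi_iz_i$ with independent standard normal $\xi_i$. The subroutine draws $t$ such samples $v_1,\dots,v_t$, called \emph{probes}, and returns $(s,\tilde\mu,\Gamma)$, where
\[
\tilde a_i=\Big(\frac1t\sum_{k=1}^t\langle z_i,v_k\rangle^2\Big)^{1/2},\qquad
s_i=\tilde a_i\cdot\max\Big\{\frac{\tilde a_i}{L},\frac{|\langle z_i,\tilde\mu\rangle|}{\tau}\Big\}.
\]

\begin{lemma}
\label{lem:estimate}
With probability at least $1-(n+1)\gamma$, a call to $\Est$ is \emph{accurate}: its solver is correct and, if $G_w\succ0$, then $\frac12\sz_{G_w,\tau}(z_i)\le s_i\le2\,\sz_{G_w,\tau}(z_i)$ for all $i$.
\end{lemma}

For privacy we need the estimates on neighboring databases to agree within a factor $1+O(1/K)$. Making them that precise would take about $K^2$ probes. We instead couple the probes of the two runs. The obvious coupling reuses the variables $\xi_i$, but then one added row can change an estimate by a relative amount of order $\sqrt L$, which is too much. A better coupling gives order $L$. It exists only in the analysis, so it may depend on both databases and costs no time.

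\begin{lemma}
\label{lem:couple}
Let $Z,Z'$ differ only in row $i^*$, and let $w,w'$ be $\tau$-regular for $Z,Z'$ respectively. Put $\Delta=\sum_{i\ne i^*}|w_i-w_i'|$. Condition on the solvers in $\Est(Z,w,\tau)$ and $\Est(Z',w',\tau)$, and suppose both are correct. Then:
\begin{enumerate}
\item $\|\Gamma^{-1/2}\Gamma'\Gamma^{-1/2}-I\|_F=O((\Delta+2)L)$ and $\|\tilde\mu-\tilde\mu'\|_{\Gamma^{-1}}=O((\Delta+2)\tau)$.
\item The probes can be coupled so that, with probability at least $1-2n\gamma$, the estimates $s_i$ and $s_i'$ are within a factor $1+O((\Delta+2)L)$ of each other for all $i\ne i^*$.
\end{enumerate}
\end{lemma}

\subsection{Reweighting}
The next weights are $w_i^+=\phi(s_i)$, where $\phi(s)=\min\{1,\max\{0,2-s\}\}$. This update preserves regularity as long as few rows are large.

\begin{lemma}
\label{lem:update}
Let $w$ be $\tau$-regular, and let $s$ come from an accurate call to $\Est(Z,w,\tau)$.
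\begin{enumerate}
\item If at most $2K$ entries of $s$ exceed $1$, then $w^+$ is both $\tau$-regular and $(\tau/2)$-regular, and $G_{w^+}$ is $(200KL,\tau)$-close to $G_w$.
\item If $w=1$ on a set $S$ that omits at most $2K$ rows, then $G_S$ is $(100KL,\tau)$-close to $G_w$, and $s_i\le4\,\sz_{G_S,\tau}(z_i)$ for all $i$.
\end{enumerate}
\end{lemma}

It remains to find regular weights to start from. This is possible whenever the data has a core.

\begin{definition}
A set $S\subseteq[n]$ is a \emph{core} of $Z$ if it omits at most $2K$ rows, $G_S\succ0$, and $a_{G_S}(z_i)^2\le L/50$ for all $i\in S$.
\end{definition}

A subsample at rate $1/(40K)$ usually misses every row outside a core and still approximates the core's Gram matrix. Algorithm~\ref{alg:init} finds such an approximation by a majority vote.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE {\bfseries Input:} Data matrix $Z$
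\FOR{$k=1,\dots,t$}
\STATE Form $T_k$ by keeping each row independently with probability $1/(40K)$
\STATE $Y_k\gets\sqrt{40K}\,\Pi_kZ_{T_k}$, for a fresh $\Pi_k$ from Lemma~\ref{lem:embed}; \ $P_k\gets Y_k^\top Y_k$
\ENDFOR
\STATE Take the first $k$ such that $P_{k'}/10\prec P_k\prec10P_{k'}$ for more than $t/2$ indices $k'$; fail if there is none
\STATE Draw $t$ probes $P_k^{-1}Y_k^\top g\sim\calN(0,P_k^{-1})$, with $g$ standard normal, and compute $\tilde a_1,\dots,\tilde a_n$ from them
\STATE Return $w$, where $w_i=1$ if $\tilde a_i^2\le L$ and $w_i=0$ otherwise
\end{algorithmic}
\caption{$\Init$}
\label{alg:init}
\end{algorithm}

\begin{lemma}
\label{lem:init}
$\Init$ takes time $O((\nnz(Z)+n+p^\omega)\log^2(p/\gamma))$. For any fixed core $S$, with probability at least $1-(n+1)\gamma$ it returns $L$-regular weights that equal $1$ on $S$.
\end{lemma}

\subsection{Testing for Stability}
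The number of rows above a threshold is not a stable statistic, because many rows may lie just below it. Following \citet{BHS23}, we allow the threshold to move and charge for the movement:
\[
\score(s)=\min_{k\in\{0,\dots,K\}}\Big(k+\big|\{i:s_i>\theta(1+k/K)\}\big|\Big).
\]
Only $k\le n$ needs to be tried, so sorting computes the score in time $O(n\log(2n))$.

\begin{lemma}
\label{lem:score}
Suppose $\score(s)<K$. Then fewer than $K$ entries of $s$ exceed $2\theta$. If moreover $s_i'\le(1+\frac1{2K})s_i$ for all but one $i$, then $\score(s')\le\score(s)+2$.
\end{lemma}

Algorithm~\ref{alg:filter} collects the non-private part of the computation. Its output always satisfies $Q_0\le\dots\le Q_J\le K$, and $(\tilde\mu_j,\Gamma_j)$ is defined whenever $Q_j<K$.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE {\bfseries Input:} Data matrix $Z$
\STATE $Q_0,\dots,Q_J\gets K$
\STATE $w\gets\Init(Z)$; on failure, skip the loop
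\FOR{$j=-J_0,\dots,J$}
\STATE $(s,\tilde\mu_j,\Gamma_j)\gets\Est(Z,w,\tau_j)$; on failure, exit the loop \label{ln:est}
\IF{$j\ge0$}
\STATE Exit the loop if some $i$ has $w_i>0$ and $s_i>100$ \label{ln:check}
\STATE Exit the loop if $\score(s)\ge K$
\STATE $Q_j\gets$ the largest score in rounds $0,\dots,j$
\ENDIF
\STATE $w_i\gets\phi(s_i)$ for all $i$
\ENDFOR
\STATE Return $Q$ and the pairs $(\tilde\mu_j,\Gamma_j)$
\end{algorithmic}
\caption{$\Filter$}
\label{alg:filter}
\end{algorithm}

The next lemma is the main step of the privacy analysis. It assumes nothing about the data.

\begin{lemma}
\label{lem:stable}
Let $Z,Z'$ have $n\le N$ rows and differ only in row $i^*$. The runs $\Filter(Z)$ and $\Filter(Z')$ can be coupled so that, with probability at least $1-\delta_0$, the following hold for all $0\le j\le J$.
\begin{enumerate}
\item $|Q_j-Q_j'|\le2$.
\item If $Q_j,Q_j'<K$, then $\|\Gamma_j^{-1/2}\Gamma_j'\Gamma_j^{-1/2}-I\|_F=O(L)$ and $\|\tilde\mu_j-\tilde\mu_j'\|_{\Gamma_j^{-1}}=O(\tau_j)$.
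\end{enumerate}
\end{lemma}

The proof has two cases. If the databases have no common core, both runs stop by round $0$. If they have one, the two weight vectors differ in at most $2K$ places. By Lemma~\ref{lem:couple}, a round then turns an $\ell_1$ distance of $\Delta$ into one of $O(KL)(\Delta+2)\le(\Delta+2)/4$. The initial distance may be as large as $2K$, but it is at most $1$ by round $0$.

\subsection{Overall Algorithm}
\label{subsec:overall}
Algorithm~\ref{alg:main} gives the full procedure. In it, $c_G$ is a large absolute constant, fixed before $c_L$. All subroutines skip zero rows, which have size $0$ and weight $1$.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE {\bfseries Input:} Features $X\in\R^{n\times d}$, labels $y\in\R^n$, privacy parameters $\eps,\delta$
\STATE $b\gets\ln(1/\delta_0)/\eps_0$; \ $N\gets\lceil n+2+b+\nu\rceil$, where $\nu$ is $\Lap(1/\eps_0)$ clipped to $[-b,b]$
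\STATE Set the parameters from $N$, and run $\Filter([X\;y])$
\STATE Run the procedure of Lemma~\ref{lem:at} on $Q$, with threshold $K/2$ and privacy parameter $\eps_0$
\STATE $\hat\jmath\gets$ the reported index minus $1$, or $J$ if no index is reported
\IF{$\hat\jmath=-1$ or $Q_{\hat\jmath}=K$}
\STATE Return $\bot$
\ENDIF
\STATE Draw $v\sim\calN(\tilde\mu_{\hat\jmath},\,\varsigma^2\Gamma_{\hat\jmath})$, where $\varsigma=c_G\tau_{\hat\jmath}\sqrt{\Lambda_0}/\eps_0$
\STATE Return $\hat\beta=-(v_1,\dots,v_d)/v_p$, or $\bot$ if $v_p=0$
\end{algorithmic}
\caption{$\alg$}
\label{alg:main}
\end{algorithm}

The selection of $\hat\jmath$ uses at most $J+2$ Laplace variables. Each exceeds $K/8$ in absolute value with probability at most $e^{-\Lambda_0}$. So for any $Q$, with probability at least $1-\delta_0$,
\begin{equation}
\label{eq:select}
\hat\jmath\ge0\implies Q_{\hat\jmath}<3K/4,\qquad\text{and}\qquad Q_j<K/4\implies\hat\jmath\ge j\quad\text{for every }j.
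\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $D,D'$ be neighbors, in either order. First fix a value of $N$ that is at least the size of both, and write $\mathcal M_N$ for the rest of the algorithm. Padding the smaller database with a zero row does not change its run, so Lemma~\ref{lem:stable} applies. Condition on two outputs of $\Filter$ that satisfy its conclusions.

By Lemma~\ref{lem:at}, the probabilities of each value of $\hat\jmath$ in the two runs are within a factor $e^{\eps_0}$. By \eqref{eq:select}, except with probability $\delta_0$, the run on $D$ selects either $-1$ or an index $j$ with $Q_j<3K/4$. Given $\hat\jmath=-1$, both runs return $\bot$. For the other indices, $Q_j'\le Q_j+2<K$. The covariances of the two Gaussians are then at relative Frobenius distance $O(L)=O(c_L\eps_0/\Lambda_0)$. Their means are at Mahalanobis distance $O(\tau_j/\varsigma)=O(\eps_0/(c_G\sqrt{\Lambda_0}))$. For large $c_G$ and small $c_L$, Lemma~\ref{lem:gauss} applies with parameters $(\eps_0,\delta_0)$. Summing over $\hat\jmath$ and then averaging over the coupling gives
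\[
\Pr[\mathcal M_N(D)\in A]\le f(N)+3\delta_0,\qquad\text{where } f(N)=\min\{1,e^{2\eps_0}\Pr[\mathcal M_N(D')\in A]\}.
\]
This applies to every $N$ that can be drawn on $D$, since $N\ge|D|+2$. The release of $N$ is within total variation distance $\delta_0$ of an $\eps_0$-DP Laplace mechanism, so it is $(\eps_0,3\delta_0)$-DP. As $f$ takes values in $[0,1]$,
\[
\Pr[\alg(D)\in A]\le\mathbb E_Df(N)+3\delta_0\le e^{\eps_0}\mathbb E_{D'}f(N)+6\delta_0\le e^{\eps}\Pr[\alg(D')\in A]+\delta .
\]

For the running time, note that $N\le n+3+2b$. Each of $J_0+J$, $t$, $\log(1/\eta)$ and $\log(p/\gamma)$ is therefore $O(\log(nd/(\eps\delta)))$. A round builds one solver, multiplies $t+1$ vectors by $B$ and by $Z$, and computes a score. By Lemma~\ref{lem:solver} this costs $O((\nnz(X)+n+d^\omega)\log^2(nd/(\eps\delta)))$. The same bound covers $\Init$ and the final sample, and there are at most $J_0+J+1$ rounds.
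\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:accuracy}]
The $\ell_i$ sum to $p$, so the hypothesis forces $n\ge\Lambda/(c\eps)$. Hence $N=O(n)$ and $\Lambda\le\Lambda_0=O(\Lambda)$. For small enough $c$ we then have $\ell_i\le\theta L/4$ on $S$. Also $S$ omits fewer than $K/4$ rows, so it is a core. With probability at least $1-2\delta_0$, $\Init$ succeeds for $S$, every call to $\Est$ is accurate, and \eqref{eq:select} holds. Assume this.

\emph{The selected round is late enough.} Let $\iota=\max_{i\in S}\sqrt{\ell_i}\,|r_i|/\sqrt{R_S}$. By \eqref{eq:ols}, $\ell_i\ge r_i^2/R_S$, and so $1/n\le\iota\le\theta L/4$. Let $j^*\ge0$ be the last round with $\tau_{j^*}\ge4\iota/\theta$. Since $\tau_J<1/n$, we have $j^*<J$, and therefore $\tau_{j^*}<8\iota/\theta$.

For $j\le j^*$, every $i\in S$ has $\sz_{G_S,\tau_j}(z_i)\le\theta/4$. Suppose round $j\le j^*$ starts with $\tau_j$-regular weights that equal $1$ on $S$, as round $-J_0$ does. Part 2 of Lemma~\ref{lem:update} gives $s_i\le\theta$ on $S$, so the score is below $K/4$. Regularity and accuracy rule out the exits in Lines~\ref{ln:est} and~\ref{ln:check}. By part 1, the next weights are $\tau_{j+1}$-regular, and they equal $1$ on $S$. By induction $Q_{j^*}<K/4$. Now \eqref{eq:select} gives $\hat\jmath\ge j^*$ and $Q_{\hat\jmath}<K$.

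\emph{Later rounds add little bias.} Let $G_j$ be the weighted Gram matrix at the start of round $j$. All scores in rounds $j^*,\dots,\hat\jmath$ are below $K$. By Lemmas~\ref{lem:score} and~\ref{lem:update}, the weights stay regular in these rounds, and $G_{j+1}$ is $(200KL,\tau_j)$-close to $G_j$. Also $G_S$ is $(100KL,\tau_{j^*})$-close to $G_{j^*}$. In particular,
\begin{equation}
\label{eq:norms}
\|u\|_{G_S}\le(5/4)^{j-j^*+1}\|u\|_{G_j}\qquad\text{for all $u$ and all } j^*\le j\le\hat\jmath .
\end{equation}
Write $\mu=\mu_{G_S}$. Closeness gives $\|\mu-\mu_{G_{j^*}}\|_{G_{j^*}}\le500K\tau_{j^*}$ and $\|\mu_{G_{j+1}}-\mu_{G_j}\|_{G_j}\le1000K\tau_j$. A correct solver gives $\|\tilde\mu_{\hat\jmath}-\mu_{G_{\hat\jmath}}\|_{G_{\hat\jmath}}\le\tau_{\hat\jmath}$ and $\Gamma_{\hat\jmath}\preceq G_{\hat\jmath}^{-1}$; see \eqref{eq:solver} in the appendix. Since $\tau_j$ halves in each round,
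\[
\|\tilde\mu_{\hat\jmath}-\mu\|_{G_S}\le O(K\tau_{j^*})\sum_{k\ge0}(5/8)^k=O(K\tau_{j^*}).
\]

\emph{The noise is small.} By \eqref{eq:norms}, the noise $\xi=v-\tilde\mu_{\hat\jmath}$ has covariance at most $\varsigma_*^2G_S^{-1}$, where $\varsigma_*=O(\tau_{j^*}\sqrt{\Lambda_0}/\eps)$. With probability at least $1-2\delta_0$, both $\|\xi\|_{G_S}\le\varsigma_*(\sqrt p+\sqrt{2\Lambda_0})$ and $|\xi^\top G_S\mu|\le\varsigma_*\sqrt{2\Lambda_0}$. Then
\[
\|v-\mu\|_{G_S}=O\Big(\iota\,\frac{\sqrt{d\Lambda}+\Lambda}{\eps}\Big),\qquad |(v-\mu)^\top G_S\mu|=O(K\tau_{j^*})=O(KL)\le\frac12 .
\]
Since $G_S\mu=\sqrt{R_S}\,e_p$, the second bound gives $v_p\sqrt{R_S}\ge1/2$. Finally, $v-\mu$ is the sum of $v_p(\beta_S-\hat\beta,0)$ and a multiple of $\mu$, and these two vectors are $G_S$-orthogonal. Therefore
\[
\|X_S(\hat\beta-\beta_S)\|\le\|v-\mu\|_{G_S}/v_p\le2\sqrt{R_S}\,\|v-\mu\|_{G_S},
\]
which is the claimed bound. The total failure probability is at most $4\delta_0\le\delta$.
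\end{proof}

\section{Comparison with Earlier Guarantees}
\label{sec:comparison}

\subsection{Accuracy Comparison}
The usual benchmark is the subgaussian linear model. The $x_i$ are i.i.d.\ with $\mathbb E\,x_ix_i^\top=\Sigma\succ0$, and $\Sigma^{-1/2}x_i$ has subgaussian norm $O(1)$. The labels are $y_i=\langle x_i,\beta^*\rangle+\sigma\xi_i$ with $\sigma>0$. The $\xi_i$ are i.i.d., independent of $X$, and have mean $0$, variance $1$, and subgaussian norm $O(1)$. Nothing is known about $\Sigma$, $\beta^*$ or $\sigma$.

\begin{corollary}
\label{cor:subg}
In this model, suppose $n\ge C'(d+\log n)\Lambda\log(2d)/\eps$ for a large enough constant $C'$. With probability at least $1-\delta-1/n$,
\[
\frac{\|\hat\beta-\beta^*\|_\Sigma}{\sigma}=O\bigg(\sqrt{\frac{d+\log n}{n}}+\frac{(\sqrt{d\Lambda}+\Lambda)\sqrt{(d+\log n)\log n}}{\eps n}\bigg).
\]
\end{corollary}

The proof is in Appendix~\ref{sec:omitted}. Up to powers of $\log n$, error $\alpha\sigma$ with $\alpha\le1$ is therefore reached once
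\[
n\gtrsim\frac d{\alpha^2}+\frac{d\sqrt\Lambda+\sqrt d\,\Lambda}{\alpha\eps}+\frac{d\Lambda}{\eps}.
\]
The last term replaces the $d\log^2(1/\delta)/\eps^2$ of $\mathsf{ISSP}$. The term $\sqrt d\,\Lambda/(\alpha\eps)$ has no counterpart for $\mathsf{ISSP}$, and it matters only when $\Lambda>d$. For polynomially small $\delta$, the bound matches the lower bound $d/\alpha^2+d/(\alpha\eps)$ up to logarithms (\citealp{CWZ23}; see the discussion by \citealp{ISSP24}). Table~\ref{tab:compare} summarizes this regime.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Algorithm & Samples & Time\\
\midrule
$\mathsf{TukeyEM}$ \citep{AJRV23} & no bound given & $nd^2$\\
\citet{LKO22} & $d/\alpha^2+d/(\alpha\eps)$ & exponential\\
$\mathsf{ISSP}$ \citep{ISSP24} & $d/\alpha^2+d/(\alpha\eps)+d/\eps^2$ & $nd^{\omega-1}+nd/\eps$\\
\citet{ABMT25} & $d^2/\alpha^2+d/(\alpha\eps)$ & polynomial\\
$\alg$ & $d/\alpha^2+d/(\alpha\eps)$ & $\nnz(X)+n+d^\omega$\\
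\bottomrule
\end{tabular}
\caption{Stated guarantees for $\delta=1/\mathrm{poly}(n)$, omitting logarithmic factors. The result of \citet{ABMT25} is for Gaussian data.}
\label{tab:compare}
\end{table}

Theorem~\ref{thm:accuracy} also covers the fixed-design setting of $\mathsf{ISSP}$, in which the user supplies a bound $h$ on the leverage scores of $X$ and a bound $r>0$ on the residuals. Append $\lceil1/h\rceil$ public rows with zero features and label $r$. The OLS solution is unchanged, and \eqref{eq:ols} gives $\ell_i\le2h$ for every row. The error is then $O((\sqrt{d\Lambda}+\Lambda)\sqrt h\,r/\eps)$ whenever $h\lesssim\eps/(\Lambda\log(2d))$. For comparison, $\mathsf{ISSP}$ has error of order $\sqrt{d\log(1/\delta)}\sqrt h\,r/\eps$ and requires $h\lesssim\eps^2/\log^2(1/\delta)$.

\subsection{Time Comparison}
For dense data with $n\ge d^{\omega-1}$, $\alg$ runs in time $\tilde O(nd)$. Up to logarithms, this is a factor $d$ below the bound for $\mathsf{TukeyEM}$ and a factor $d^{\omega-2}+1/\eps$ below the bound stated for $\mathsf{ISSP}$. The additive term cannot be reduced below the cost of solving a dense linear system, even without privacy.

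\begin{proposition}
Suppose an algorithm has the guarantee of Theorem~\ref{thm:accuracy} for $\eps=1$ and $\delta=1/3$, and runs in time $\tilde O(\nnz(X)+n+d^\kappa)$ for some $\kappa\ge2$. Then for any invertible $A\in\R^{d\times d}$, any $u\in\R^d$, and any $\zeta>0$, one can find $x$ with $\|Ax-u\|\le\zeta$ in time $\tilde O(d^\kappa)$, with probability at least $2/3$.
\end{proposition}
\begin{proof}
Fix $\zeta'>0$. For each row $A_i$, create $m$ copies of each of the records $(A_i,u_i+\zeta')$ and $(A_i,u_i-\zeta')$. The OLS solution is $A^{-1}u$, all residuals are $\pm\zeta'$, and \eqref{eq:ols} gives $\ell_i=\frac1{2m}+\frac1{2md}\le\frac1m$. Taking $m$ to be a large multiple of $\ln^2(2d)$ meets the leverage condition, and the input has size $\tilde O(d^2)$. The output satisfies $\|A\hat\beta-u\|\le C(\sqrt{d\Lambda}+\Lambda)\zeta'/m$, which is at most $\zeta$ for small $\zeta'$.
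\end{proof}

\section{Future Directions}
The leverage condition in Theorem~\ref{thm:accuracy} contains a factor $\log d$ that comes only from the subsampling in $\Init$, and another initialization might remove it. It is also open whether the leading term of the running time can be made $O(\nnz(X))$ with no logarithms. Finally, we have not studied finite precision or optimized any constants. Both would be needed for an empirical comparison with $\mathsf{TukeyEM}$.

\appendix
\section{Omitted Proofs}
\label{sec:omitted}

Several proofs work in coordinates where a given $G\succ0$ is the identity. This means that the rows and $e_p$ are multiplied by $G^{-1/2}$, while the probes and the vectors $\mu,\tilde\mu$ are multiplied by $G^{1/2}$. Sizes, their estimates, and closeness are unchanged.

\subsection{Comparing Gaussians}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
We may assume $m=0$ and $\Sigma=I$. Write $\Sigma'^{-1}=I+F$, so that $\|F\|_F\le2c_0\eps/\ln(1/\delta)\le1/2$. The logarithm of the density ratio at $g\sim\calN(0,I)$ is
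\[
\tfrac12(g^\top Fg-\operatorname{tr}F)-g^\top(I+F)m'+\tfrac12\big(\operatorname{tr}F-\ln\det(I+F)\big)+\tfrac12m'^\top(I+F)m' .
\]
The last two terms sum to at most $\|F\|_F^2+\|m'\|^2$. By Bernstein's inequality and a Gaussian tail bound, with probability at least $1-\delta$ the first two are at most $O(\|F\|_F\ln(2/\delta))$ and $O(\|m'\|\sqrt{\ln(2/\delta)})$. For small $c_0$ the total is then at most $\eps$, which implies the claim.
\end{proof}

\subsection{Sizes and Their Estimates}

\begin{proof}[Proof of Lemma~\ref{lem:perturb}]
Take $G=I$ and write $\mu=\mu_I$, a unit vector. We first show that for symmetric $E$,
\begin{equation}
\label{eq:mu}
\|E\|\le1/8\implies\|\mu_{I+E}-\mu\|\le5\|E\mu\| .
\end{equation}
Let $u=(I+E)^{-1}\mu$ and $k=\mu^\top u$, so that $\mu_{I+E}=u/\sqrt k$. Since $u-\mu=-(I+E)^{-1}E\mu$, we have $|k-1|\le\|u-\mu\|\le2\|E\mu\|\le1/4$. In this range $k^{-1/2}\le3/2$ and $|k^{-1/2}-1|\le|k-1|$. Hence $\|u/\sqrt k-\mu\|\le\frac32\|u-\mu\|+|k-1|\le5\|E\mu\|$.

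Now let $E=G'-I$. By the definition of size,
\[
\|E\|_F\le\sum_k|c_k|\|u_k\|^2\le\rho,\qquad\|E\mu\|\le\sum_k|c_k|\|u_k\||\langle u_k,\mu\rangle|\le\rho\tau/L .
\]
So $G'\succ0$, and \eqref{eq:mu} gives closeness. For any $z$, it follows that $|a_{G'}(z)-\|z\||\le\rho\|z\|$ and $|\langle z,\mu_{G'}-\mu\rangle|/\tau\le5\rho\|z\|/L$. The maximum in the definition of $\sz_{G,\tau}(z)$ is at least $\|z\|/L$, so it changes by a factor in $[1-5\rho,1+5\rho]$. The size therefore changes by a factor in $[(1-\rho)(1-5\rho),(1+\rho)(1+5\rho)]\subseteq[1/2,2]$.
\end{proof}

We use the standard fact that a symmetric $p\times p$ matrix can be tested for positive definiteness, and inverted if it passes, in time $O(p^\omega)$. This is done by recursing on a diagonal block and its Schur complement.

\begin{proof}[Proof of Lemma~\ref{lem:solver}]
Write $G=G_w$. Apply Lemma~\ref{lem:embed} to $Y=\mathrm{diag}(w)^{1/2}Z$ and form $P=(\Pi Y)^\top\Pi Y$. Report failure unless $P\succ0$, and otherwise compute $P^{-1}$. This takes the stated time. With $k=\lceil\log_{3/2}(1/\eta)\rceil$, define the symmetric matrix
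\[
B=\tfrac12\sum_{i=0}^{k-1}\big(I-\tfrac12P^{-1}G\big)^iP^{-1}.
\]
Applying $B$ takes $O(k)$ multiplications of vectors by $Z$, $Z^\top$ and $P^{-1}$.

With probability at least $1-\gamma$ we have $G/2\preceq P\preceq3G/2$. Then $P$ is singular exactly when $G$ is. If they are not singular, $M=I-\frac12G^{1/2}P^{-1}G^{1/2}$ satisfies $0\preceq M\preceq\frac23I$. Summing the series gives $G^{1/2}BG^{1/2}=I-M^k$, which lies between $(1-\eta)I$ and $I$.
\end{proof}

When the solver is correct and $G=G_w\succ0$, we have
\begin{equation}
\label{eq:solver}
(1-2\eta)G^{-1}\preceq\Gamma\preceq G^{-1},\qquad\|\tilde\mu-\mu_G\|_G\le10\eta .
\end{equation}
Indeed, in coordinates with $G=I$, we have $\Gamma=B^2$ and $\tilde\mu=\mu_{B^{-1}}$, and \eqref{eq:mu} applies because $\|B^{-1}-I\|\le2\eta$.

\begin{proof}[Proof of Lemma~\ref{lem:estimate}]
Suppose the solver is correct and $G=G_w\succ0$, and let $a_i=a_G(z_i)$. The variable $\tilde a_i^2$ is distributed as $z_i^\top\Gamma z_i\cdot\chi_t^2/t$. By \eqref{eq:solver} and the choice of $t$, $|\tilde a_i-a_i|\le0.1a_i$ except with probability $\gamma$. Also $|\langle z_i,\tilde\mu-\mu_G\rangle|/\tau\le10\eta a_i/\tau\le0.1a_i/L$. Each of the two factors of $s_i$ is thus between $0.9$ and $1.1$ times the corresponding factor of the size. A union bound over the solver and the rows completes the proof.
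\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:couple}]
Let $G,G'$ be the two weighted Gram matrices and let $\rho=200(\Delta+2)L$. Regularity gives $\Delta\le4K$, so $\rho=O(KL)$ is small.

We first show that $G'$ is $(\rho,\tau)$-close to $G$. Consider $\sum_{i\ne i^*}\min\{w_i,w_i'\}z_iz_i^\top$. It is obtained from $G$ by removing total weight at most $\Delta+1$ from rows of size at most $50$ with respect to $G$, and it is obtained from $G'$ in the same way. Two applications of Lemma~\ref{lem:perturb} show that $\sz_{G,\tau}\le4\,\sz_{G',\tau}$. So every row with positive weight in either database has size at most $200$ with respect to $G$. The difference $G'-G$ is a signed combination of the outer products of such rows, with total weight at most $\Delta+2$. A third application of Lemma~\ref{lem:perturb} gives closeness.

Now take $G=I$. Since $4\eta\sqrt p\le\rho$, \eqref{eq:solver} gives
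\[
\|\Gamma-I\|_F\le\rho,\qquad\|\Gamma'-I\|_F\le\|\Gamma'-G'^{-1}\|_F+\|G'^{-1}-I\|_F\le3\rho .
\]
Together with closeness and $\eta\le\tau$, it also gives
\begin{equation}
\label{eq:means}
\|\tilde\mu-\tilde\mu'\|\le10\eta+5\rho\tau/L+20\eta\le6\rho\tau/L .
\end{equation}
The quantities in part 1 do not depend on the coordinates, so part 1 follows.

For part 2, the probes of the two calls are i.i.d.\ from $\calN(0,\Gamma)$ and from $\calN(0,\Gamma')$. In the present coordinates, couple them as $v_k=\Gamma^{1/2}g_k$ and $v_k'=\Gamma'^{1/2}g_k$, with independent $g_k\sim\calN(0,I_p)$. Since $|\sqrt x-1|\le|x-1|$, we have $\|\Gamma^{1/2}-\Gamma'^{1/2}\|\le4\rho$. Fix $i\ne i^*$. By the triangle inequality in $\R^t$,
\[
|\tilde a_i-\tilde a_i'|\le\Big(\frac1t\sum_{k=1}^t\big\langle g_k,(\Gamma^{1/2}-\Gamma'^{1/2})z_i\big\rangle^2\Big)^{1/2}.
\]
Except with probability $2\gamma$, the right side is at most $4.2\rho\|z_i\|$ and $\tilde a_i\ge0.9\|z_i\|$. In that case $|\tilde a_i-\tilde a_i'|\le5\rho\tilde a_i$, and \eqref{eq:means} gives $|\langle z_i,\tilde\mu-\tilde\mu'\rangle|/\tau\le7\rho\tilde a_i/L$. Each factor of $s_i$ therefore changes by a relative amount of at most $7\rho$. A union bound over $i$ proves part 2.
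\end{proof}

\subsection{Reweighting and Initialization}

\begin{proof}[Proof of Lemma~\ref{lem:update}]
For part 1, $w$ and $w^+$ differ in at most $4K$ entries. With respect to $G_w$ and $\tau$, a row with $w_i>0$ has size at most $50$. A row with $w_i^+>0$ has $s_i<2$, and so has size at most $4$. Lemma~\ref{lem:perturb} thus applies with $\rho=200KL$ and gives closeness. It also shows that rows with $w_i^+>0$ satisfy $\sz_{G_{w^+},\tau}(z_i)\le8$, and hence $\sz_{G_{w^+},\tau/2}(z_i)\le16$. At most $2K$ entries of $w^+$ differ from $1$ by hypothesis.

For part 2, $G_S=G_w-\sum_{i\notin S}w_iz_iz_i^\top$, so Lemma~\ref{lem:perturb} applies with $\rho=100KL$. It gives closeness and $s_i\le2\,\sz_{G_w,\tau}(z_i)\le4\,\sz_{G_S,\tau}(z_i)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:init}]
The algorithm forms $t$ sketches, runs $O(t^2)$ positive definiteness tests, and applies $Z$ to $t$ probes. This gives the time bound.

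Call $k$ good if $\frac14G_S\preceq P_k\preceq\frac94G_S$. We have $T_k\subseteq S$ except with probability $2K/(40K)=1/20$. In coordinates with $G_S=I$, the matrix $40K\,G_{T_k\cap S}$ is a sum of independent terms of norm at most $40KL/50\le c_L/\ln(2p)$, and its mean is $I$. For small $c_L$, Lemma~\ref{lem:chernoff} places it between $\frac12I$ and $\frac32I$ except with probability $1/20$. The embedding fails with probability at most $\gamma\le1/20$. So each $k$ is good independently with probability at least $0.85$. By Hoeffding's inequality, more than half are good except with probability $e^{-t/5}\le\gamma$.

Assume this. Every good $k$ meets the selection rule, so some $k$ is selected. The selected $P_k$ is within a factor $10$ of some good $P_{k'}$, so $\frac1{40}G_S\preceq P_k\preceq\frac{45}2G_S$. Except with probability $n\gamma$, the probes then give
\[
a_{G_S}(z_i)^2/50\le\tilde a_i^2\le50\,a_{G_S}(z_i)^2\qquad\text{for all }i .
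\]
The upper bound gives $w=1$ on $S$, and so $G_w\succeq G_S$. By the lower bound, $w_i=1$ implies $\sz_{G_w,L}(z_i)\le a_{G_S}(z_i)^2/L\le50$.
\end{proof}

\subsection{Stability of the Filter}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
Let $k\le K-1$ attain the minimum for $s$. The first claim holds because $\theta(1+k/K)\le2\theta$. For the second, $(1+\frac kK)(1+\frac1{2K})\le1+\frac{k+1}K$. So, apart from one index, $s_i'>\theta(1+\frac{k+1}K)$ implies $s_i>\theta(1+\frac kK)$. Using $k+1$ in the definition of $\score(s')$ gives the bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
\emph{The coupling.} A set that avoids $i^*$ is a core of $Z$ exactly when it is a core of $Z'$. If such a common core exists, fix one in advance and call it $S$.

Run the two calls to $\Init$ independently. In round $j$, first draw the two solvers independently. If both runs are still in the loop, both weight vectors are $\tau_j$-regular, and both solvers are correct, couple the probes as in Lemma~\ref{lem:couple}. Otherwise draw them independently. Given the past, each run's probes have their correct distribution, so this is a valid coupling.

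We work on the event that every call to $\Est$ is accurate, that part 2 of Lemma~\ref{lem:couple} succeeds whenever it is used, and that both calls to $\Init$ succeed for $S$ if $S$ exists. This event fails with probability at most $(J_0+J+2)(4n+2)\gamma\le\delta_0$.

\emph{Case 1: there is no common core.} We show that $Q_0=Q_0'=K$. All entries of $Q$ and $Q'$ then equal $K$, which proves both claims.

Suppose $Q_0<K$, and let $w$ and $s$ be the weights and estimates in round $0$ of the run on $Z$. The solver did not fail, so $G_w\succ0$. Let $U=\{i\ne i^*:s_i\le2\theta\}$. By Lemma~\ref{lem:score}, $U$ omits at most $K$ rows. The run passed Line~\ref{ln:check}, so $a_{G_w}(z_i)^2\le200L$ whenever $w_i>0$. Hence
\[
G_U\succeq G_w-\sum_{i\notin U}w_iz_iz_i^\top\succeq(1-200KL)G_w\succeq G_w/2 .
\]
For $i\in U$ this gives $a_{G_U}(z_i)^2\le2a_{G_w}(z_i)^2\le8\theta L=L/50$. So $U$ is a common core, a contradiction. The same argument applies to $Z'$.

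\emph{Case 2: $S$ exists.} Let $\Delta_j=\sum_{i\ne i^*}|w_i-w_i'|$ at the start of round $j$. We have $|\phi(s)-\phi(s')|\le2|\ln(s/s')|$ for $s,s'>0$. Suppose both weight vectors are $\tau_j$-regular in round $j$, and the two updated vectors differ in at most $2K$ entries. Then part 2 of Lemma~\ref{lem:couple} gives
\begin{equation}
\label{eq:contract}
\Delta_{j+1}\le2K\cdot O((\Delta_j+2)L)\le(\Delta_j+2)/4 .
\end{equation}

Both runs start with $L$-regular weights that equal $1$ on $S$. If this holds in a round $j<0$, then $\Est$ does not fail, and part 2 of Lemma~\ref{lem:update} gives $s_i,s_i'\le4/50$ on $S$. By part 1, it holds again in round $j+1$. Thus \eqref{eq:contract} applies in all rounds $j<0$. Since $\Delta_{-J_0}\le2K$,
\[
\Delta_0\le\frac23+\frac{2K}{4^{J_0}}\le\frac23+\frac2K\le1 .
\]

Now suppose that both runs reach a round $j\ge0$ with $\tau_j$-regular weights and $\Delta_j\le1$, and that both claims hold for smaller indices. We have just shown this for $j=0$. Part 1 of Lemma~\ref{lem:couple} gives claim 2 for $j$. By regularity and accuracy, neither run exits at Line~\ref{ln:est} or Line~\ref{ln:check}. For $i\ne i^*$, the estimates agree within a factor $1+O(L)\le1+\frac1{2K}$. Lemma~\ref{lem:score}, applied in both directions, shows that $\min\{K,\score(s)\}$ and $\min\{K,\score(s')\}$ differ by at most $2$. Since $Q_j$ and $Q_j'$ are the running maxima of these capped scores, $|Q_j-Q_j'|\le2$.

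If either run exits in round $j$, its entries from index $j$ onward equal $K$. The other run's entries from index $j$ onward lie in $[K-2,K]$, because they are nondecreasing. Claim 1 then holds for all later indices, and claim 2 is vacuous for them.

Otherwise both scores are below $K$, so each run has fewer than $K$ estimates above $1$. The new weights are $\tau_{j+1}$-regular by Lemma~\ref{lem:update}, and they differ in at most $2K$ entries. By \eqref{eq:contract}, $\Delta_{j+1}\le1$. This completes the induction.
\end{proof}

\subsection{Subgaussian Data}

\begin{proof}[Proof of Corollary~\ref{cor:subg}]
We apply Theorem~\ref{thm:accuracy} with $S=[n]$. Each of the four concentration bounds below fails with probability at most $1/(4n)$. We use the fact, which follows from a net argument, that a vector in a $k$-dimensional space with subgaussian norm $O(1)$ has length $O(\sqrt{k+\log(1/\zeta)})$ except with probability $\zeta$.

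The vectors $u_i=(\Sigma^{-1/2}x_i,\xi_i)$ are isotropic and have subgaussian norm $O(1)$. By Theorem 5.39 of \citet{V12}, $\sum_iu_iu_i^\top\succeq\frac n2I$. Also $\max_i\|u_i\|^2=O(d+\log n)$. The $u_i$ are the images of the $z_i$ under one invertible linear map, which preserves leverage scores. So $Z$ has full column rank and $\ell_i=O((d+\log n)/n)$. For large $C'$, this meets the condition of Theorem~\ref{thm:accuracy}.

Condition on $X$, and let $H$ be the projection onto its column space. The vector $\xi$ has subgaussian norm $O(1)$, so $\|X(\beta_S-\beta^*)\|=\sigma\|H\xi\|=O(\sigma\sqrt{d+\log n})$. The residual vector is $\sigma(I-H)\xi$, and the rows of $I-H$ have length at most $1$, so $\max_i|r_i|=O(\sigma\sqrt{\log n})$. Substitute these bounds into Theorem~\ref{thm:accuracy}. The result follows from the triangle inequality and $\|u\|_\Sigma\le\sqrt{2/n}\,\|Xu\|$.
\end{proof}

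\end{document}
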